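# HOW MANY CANDIDATE VARIABLES CAN BIC TOLERATE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear regression with normal errors, $T$ observations and $P$ candidate variables, we bound the largest sum of squares that $k$ variables can extract from the noise. The bound holds for every design matrix. Its mean is at most $k(2\log P-\log\log P)+O(k\log 2k)$ in units of the error variance, and both leading terms are attained by orthogonal designs for fixed $k$. Suppose that subsets of bounded size are searched and that the true model is identifiable. Then BIC is consistent for all designs if and only if $P=o(\sqrt{T\log T})$. A series test for strong consistency is obtained when the design grows regularly with $T$.

## § 1. Introduction

Consider the model

$$Y=X\alpha+\varepsilon,\qquad X=(x_1,\dots,x_P),\qquad \varepsilon\sim N(0,\sigma^2 I), \tag{1.1}$$

where the $x_j\in\mathbb R^T$ are nonrandom. Let $I_p$ be the set of the $p$ indices with $\alpha_j\ne0$. Write $\Pi_J$ for the projection on the span of $\{x_j:j\in J\}$, and put $S(J)=\|Y-\Pi_JY\|^2$. We estimate $I_p$ by minimizing

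$$\mathrm{IC}(J)=\log S(J)+|J|\lambda/T. \tag{1.2}$$

BIC has $\lambda=\log T$. The criteria of [8] and [3] have $\lambda=2\log P$.

An and Gu [2] proved strong consistency of BIC for fixed $P$, assuming that the correlation matrix of the regressors has a nonsingular limit. They left open the case where $P$ grows with $T$. The difficulty is to control the spurious gains

$$G(J)=\|\Pi_Jz\|^2,\qquad z\sim N(0,I),$$

for many sets $J$ at once. Put

$$\omega=P\,e^{-\lambda/2}/\sqrt\lambda. \tag{1.3}$$

The expected number of single variables with gain above $\lambda$ is of order $\omega$. Hence even orthogonal designs require $\omega\to0$. For $P\to\infty$ this means

$$\lambda-2\log P+\log\log P\to\infty. \tag{1.4}$$

For sets of size $k$, adding the chi-square tails gives only

$$\binom Pk\Pr(\chi_k^2\ge k\lambda)\le(5\omega\lambda/k)^k. \tag{1.5}$$

The extra factor $\lambda$ per variable leads to a sufficient condition like (1.4) with the opposite sign before $\log\log P$. Bounds of this type underlie the results of Chen and Chen [5], Zhang and Shen [14], and Kim, Kwon and Choi [9]; see [13] for recent work on correlated designs. Šidák's inequality [11] is exact but concerns $k=1$. Fan, Shao and Zhou [6] approximate the law of the best spurious fit under eigenvalue conditions, with an explicit limit for uncorrelated regressors.

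Single variables do not control larger sets. For example, let $x_j=e_0+\eta e_j$, with $e_0,\dots,e_P$ orthonormal and $\eta\to0$. Every variable then gains only $\langle z,e_0\rangle^2$, while the best pair gains about $4\log P$. For the related maximum of $t$-statistics over submodels, general designs are known to be much worse than orthogonal ones [4].

We show that, for fixed $k$, no design can produce the extra factor in (1.5). Consequently, for subsets of bounded size and an identifiable true model, the condition $\omega\to0$ suffices for all designs, however collinear.

The proof bounds selection bias by information, as in [10]. It uses conditionally independent copies in the manner of [12], and one step is analogous to the rank arguments for approximate collinearity in [1]. The new point is that a family of fits which nearly attains (1.5) must split into $k$ almost orthogonal pieces, each depending on one selected variable. These pieces need not point along the regressors.

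The inequality is proved in § 2 and applied in § 3. In § 4 we discuss the restriction on subset size.

## § 2. An Inequality for the Best Subset

In this section $x_1,\dots,x_P$ are arbitrary, and $P>T$ is allowed. The letter $C$ denotes absolute constants.

**Theorem 1.** For $k\ge1$, $\lambda\ge1$ and $\omega\le1$,

$$\Pr\Big\{\max_{|J|\le k}G(J)\ge k\lambda\Big\}\le\Big\{\omega\,\big[k(2+\log(1/\omega))\big]^C\Big\}^k. \tag{2.1}$$

In particular, for $P\ge3$,

$$E\max_{|J|\le k}G(J)\le k(2\log P-\log\log P)+Ck\log 2k. \tag{2.2}$$

For $P\ge k$ nonzero orthogonal columns, the left side of (2.1) is at least $(\omega/Ck)^k$. To see this, split the variables into $k$ nearly equal groups and ask for one gain above $\lambda$ in each. Thus the factor $\omega^k$ cannot be improved.

We need some notation. Let $\gamma$ be the standard normal law. Let $H$ denote entropy and $I(\cdot\,;\cdot)$ mutual information. For a random vector $y$, let $D(y|U)$ be the expected Kullback–Leibler divergence from $\gamma$ of the conditional law of $y$ given $U$. Thus $D(y|U)=D(y)+I(y;U)$. Put $\ell_v(y)=\langle v,y\rangle-\|v\|^2/2$.

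If a vector $v$ and a subspace $W$ of dimension at most $n$ are functions of $U$, then

$$D(y|U)=E\ell_v(y)+D(y-v|U), \tag{2.3}$$

$$E\|E(y|U)\|^2\le2D(y|U), \tag{2.4}$$

$$EF(y,U)\le D(y|U)+E\log\int e^{F(\cdot,U)}d\gamma, \tag{2.5}$$

$$E\|\Pi_Wy\|^2\le2n+4D(y|U). \tag{2.6}$$

Here (2.3) is a change of normal density, and it gives (2.4) with $v=E(y|U)$. Formula (2.5) is the variational inequality for divergence, and it gives (2.6) with $F=\|\Pi_Wy\|^2/4$.

**Lemma.** Let $u$ be a random vector, let $b$ take finitely many values, and let $v=v(b)$. If $b'$ and $b''$ each have the law of $b$, then

$$E|\langle v(b'),v(b'')\rangle|\le4\{D(u-v|b)+D(u)+I(b';b'')+\log2\}.$$

*Proof.* We may assume that the right side is finite. Given $(b',b'')$, draw $u'$ and $u''$ independently from the laws of $u$ given $b=b'$ and given $b=b''$. Let $s=\pm1$ be the sign of $\langle v(b'),v(b'')\rangle$. Put

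$$y=(u'+su'')/\sqrt2,\qquad v_1=v(b')/\sqrt2,\qquad v_2=sv(b'')/\sqrt2,$$

and let $U_1=b'$, $U_2=(b'',s)$. The chain rule for information gives

$$D(y|U_1)+D(y|U_2)\le D(y|U_1,U_2)+D(y)+I(U_1;U_2).$$

By (2.3), $D(y|U_i)\ge E\ell_{v_i}(y)$. By (2.3) and data processing,

$$D(y|U_1,U_2)\le E\ell_{v_1+v_2}(y)+2D(u-v|b),$$

$$D(y)\le D((u',u'')|s)\le2D(u)+I(b';b'')+\log2.$$

Also $I(U_1;U_2)\le I(b';b'')+\log2$. The lemma now follows from

$$\ell_{v_1}+\ell_{v_2}-\ell_{v_1+v_2}=\langle v_1,v_2\rangle=\tfrac12|\langle v(b'),v(b'')\rangle|.\qquad\square$$

*Proof of Theorem 1.* Let $A$ be the event in (2.1). Suppose that $\gamma(A)=e^{-L}>0$, and put $N=2k+L$. We shall prove

$$k\log(1/\omega)\le L+Ck\log N. \tag{2.7}$$

This gives (2.1), because either $L\ge k\log(1/\omega)$ or $N\le k(2+\log(1/\omega))$.

**Step 1. A finite description of the fit.** For $z\in A$ choose measurably $j=(j_1,\dots,j_k)$, with repetitions allowed, such that $\|\Pi_jz\|^2\ge k\lambda$. For each $j$ fix an orthonormal basis of the span of its columns. Rescale $\Pi_jz$ to a vector $t$ of length $\sqrt{k\lambda}$, and round its coordinates to the nearest integers to obtain $\tau$.

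Then $\|\tau-t\|\le\sqrt k/2$ and $\langle z,\tau\rangle\ge\langle t,\tau\rangle>0$. Hence

$$\|\tau\|\le2\sqrt{k\lambda},\qquad\langle z,\tau\rangle\ge k\lambda-\tfrac12k\sqrt\lambda,\qquad\ell_\tau(z)\ge\tfrac12k\lambda-\tfrac18k. \tag{2.8}$$

Put $b=(j,\tau)$. For each value of $b$ fix a representation $\tau=\sum_{i=1}^k\beta_ix_{j_i}$.

Let $B\subseteq A$ be determined by $b$, with $\gamma(B)\ge\gamma(A)/2$. Let $z$ have the law $\gamma(\cdot|B)$, and put

$$d=k\log P-H(j)\ge0.$$

Since $b$ is a function of $z$, we have $D(z|b)=H(b)-\log\gamma(B)$. From (2.3) and (2.8),

$$D(z-\tau|b)+d+k\log(1/\omega)\le\tfrac k2\log\lambda+H(\tau|j)+N. \tag{2.9}$$

Counting lattice points gives $H(\tau|j)\le k\log(5\sqrt{k\lambda})$. Therefore (2.7) holds if $\lambda\le N^{C_0}$, for any fixed $C_0$.

From now on let $\lambda>N^{C_0}$, where $C_0$ is a sufficiently large absolute constant. In particular $\lambda>2^{C_0}$. Then (2.9) implies

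$$D(z-\tau|b)+d\le2N\log\lambda. \tag{2.10}$$

For any $kP$ fixed unit vectors $a$ and any $x\ge0$,

$$\gamma\{\max_a\langle z,a\rangle^2>\lambda+x\}\le k\omega e^{-x/2}.$$

Dividing by $\gamma(B)$, truncating at one and integrating, we obtain under $\gamma(\cdot|B)$

$$E\max_a(\langle z,a\rangle^2-\lambda)_+\le2(\log2k+L+1)\le2N. \tag{2.11}$$

**Step 2. Resampling.** Call $z^1,\dots,z^k$ an *$m$-resampling* if they are independent given $z$, and the conditional law of $z^i$ depends only on $j_i$ and is at most $m$ times the law of $z$ given $j_i$. A superscript $i$ marks quantities computed from $z^i$. Thus $j_i^i=j_i$, and the unconditional law of $z^i$ is at most $m$ times that of $z$.

Let $y_{lh}$, $l\le k$, $h\le P$, be any fixed vectors, and put

$$W=\operatorname{span}\{y_{l,j_l^i}:1\le i,l\le k,\ l\ne i\}.$$

We claim that

$$E\|\Pi_Wz\|^2\le9km(N+d). \tag{2.12}$$

Let $\nu$ be the uniform law on $\{1,\dots,P\}^{k-1}$. The expected divergence from $\nu$ of the law of $(j_l)_{l\ne i}$ given $j_i$ is $(k-1)\log P-H(j)+H(j_i)\le d$.

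If $\mu'\le m\mu$, then $\mu$ is a mixture of two laws in which $\mu'$ has weight $1/m$. It follows that

$$\mathrm{KL}(\mu'\|\nu)\le m\{\mathrm{KL}(\mu\|\nu)+\log2\}.$$

Hence $U=(j_l^i)_{l\ne i}$ satisfies $I(z;U)\le km(d+1)$. Since $D(z)\le L+1$ and $\dim W\le k^2$, (2.6) proves (2.12).

**Step 3. Each coefficient has essentially one size.** In this step take $B=A$. For each possible value $h$ of $j_i$, choose $\theta_{ih}\ge0$ such that

$$\Pr(|\beta_i|>\theta_{ih}\mid j_i=h)\le\frac1{4k}\le\Pr(|\beta_i|\ge\theta_{ih}\mid j_i=h).$$

The event $A_1=\{|\beta_i|\le\theta_{i,j_i}\text{ for all }i\}$ has probability at least $3/4$. Draw $z^i$ from the law of $z$ given $j_i$, further conditioned on $|\beta_i|\ge\theta_{i,j_i}$. Independent draws of this kind form a $4k$-resampling.

On $A_1$ put $\rho_i=|\beta_i|/\theta_{i,j_i}$ and $c_i=\beta_i/\beta_i^i$, with $0/0=0$. Then $|c_i|\le\rho_i\le1$. In the vector

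$$w=\tau-\sum_ic_i\tau^i$$

each term $\beta_ix_{j_i}$ cancels. Thus $w\in W$, where $y_{lh}=x_h$. By (2.8), (2.10) and (2.12),

$$E1_{A_1}|\langle z,w\rangle|\le CN^3\sqrt{\lambda\log\lambda}. \tag{2.13}$$

The vector $E(c_i\tau^i|z)$ is $\beta_i$ times a vector depending only on $(i,j_i)$. Let $n_i$ be a unit vector along the latter, chosen arbitrarily if that vector vanishes. Then, on $A_1$,

$$\langle z,E(c_i\tau^i|z)\rangle\le\rho_i\,|\langle z,n_i\rangle|\;E\big(|\langle\tau^i,n_i\rangle|\,\big|\,z\big)\le\rho_i(\sqrt\lambda+e_i)(\sqrt\lambda+e_i'),$$

where

$$e_i=(|\langle z,n_i\rangle|-\sqrt\lambda)_+,\qquad e_i'=E\big\{(|\langle z^i,n_i\rangle|-\sqrt\lambda)_++|\langle z^i-\tau^i,n_i\rangle|\,\big|\,z\big\}.$$

By (2.11), $Ee_i^2\le2N$. By the density bound $4k$, together with (2.6), (2.10) and (2.11), $Ee_i'^2\le CN^2\log\lambda$.

Take expectations over $A_1$ in $\langle z,\tau\rangle=\langle z,w\rangle+\sum c_i\langle z,\tau^i\rangle$. Using (2.8) and (2.13), we get

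$$\lambda\sum_iE1_{A_1}(1-\rho_i)\le CN^3\sqrt{\lambda\log\lambda}.$$

For large $C_0$, the part of $A_1$ on which some $\rho_i<1/2$ therefore has probability at most $1/4$. Let $B$ be the rest of $A_1$. It is determined by $b$, it has $\gamma(B)\ge\gamma(A)/2$, and on it

$$0<\theta_{i,j_i}/2\le|\beta_i|\le\theta_{i,j_i},\qquad i=1,\dots,k. \tag{2.14}$$

In the remaining steps $z$ has the law $\gamma(\cdot|B)$ for this $B$, and $d$ refers to this law.

**Step 4. The fit splits into almost orthogonal pieces.** Let $\eta\sim\gamma$ be independent of $z$. Put

$$r=z-\tau,\qquad R=D\big((r+\eta)/\sqrt2\,\big|\,b\big),\qquad\Theta=N+d+R.$$

By data processing $R\le D(r|b)$. Hence $\Theta\le3N\log\lambda$ by (2.10).

Work in the space of random vectors with norm $\|\varphi\|_2^2=E\|\varphi\|^2$. Let $\mathcal L_i$ consist of the vectors $\beta_iy_{i,j_i}$, with arbitrary fixed $y_{ih}$. The orthogonal projection on $\mathcal L_i$ is

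$$Q_i\varphi=\beta_i\,E(\beta_i\varphi|j_i)/E(\beta_i^2|j_i).$$

Let $\mathcal L=\sum\mathcal L_i$, and let $f$ be the projection of $z$ on $\mathcal L$. Put $g_i=Q_iz=Q_if$ and $g=\sum g_i$.

Now resample from the law given $j_i$, weighted by $\beta_i^2/E(\beta_i^2|j_i)$. By (2.14) this is a $4$-resampling, and $c_i=\beta_i/\beta_i^i$ satisfies $|c_i|\le2$. For $\varphi=\sum\beta_iy_{i,j_i}\in\mathcal L$, put

$$w=\varphi(b)-\sum_ic_i\varphi(b^i).$$

Then $w\in W$, $\|w\|_2\le5k\|\varphi\|_2$, and $E(w|z)=\varphi-\sum Q_i\varphi$. Since the $Q_i$ are self-adjoint,

$$E\langle f-g,\varphi\rangle=E\langle z,w\rangle\le5k\|\varphi\|_2\,\|\Pi_Wz\|_2.$$

Taking $\varphi=f-g$ and using (2.12), we find $\|f-g\|_2^2\le Ck^3\Theta$.

Since $\tau\in\mathcal L$, the vector $f-\tau$ is the projection of $E(r|b)$ on $\mathcal L$. By (2.4), $\|E(r|b)\|_2^2\le4R$. Therefore

$$\|\tau-g\|_2^2\le Ck^3\Theta. \tag{2.15}$$

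Next fix $i\ne l$. Given $b$, draw $b'$ and $b''$ independently from the unweighted laws of $b$ given $j_i$ and given $j_l$. Both have the law of $b$, and $I(b';b'')\le I(j_i;j_l)\le d$. By (2.14) and the formula for $Q_if$,

$$E|\langle g_i,g_l\rangle|\le16E|\langle f(b'),f(b'')\rangle|.$$

Apply the lemma with $u=(z+\eta)/\sqrt2$ and $v=f/\sqrt2$. We have $D(u)\le L+1$. Also $v$ maximizes $E\ell_v(u)$ over $\mathcal L$, so (2.3) gives $D(u-v|b)\le R$. Thus

$$E|\langle g_i,g_l\rangle|\le C\Theta. \tag{2.16}$$

**Step 5. The noise is confined to $k$ thin slabs.** Write $g_i=\kappa_ia_i$, where $a_i$ is a unit vector depending only on $(i,j_i)$ and $\kappa_i$ is a function of $b$. Put $\zeta_i=\langle z,a_i\rangle$. Expanding the squares gives

$$2\ell_\tau(z)=\sum_i\zeta_i^2-\sum_i(\zeta_i-\kappa_i)^2-\sum_{i\ne l}\langle g_i,g_l\rangle+2\langle r,\tau-g\rangle+\|\tau-g\|^2.$$

The left side is at least $k\lambda-k/4$. Moreover $E\langle r,\tau-g\rangle\le2\sqrt R\,\|\tau-g\|_2$, and (2.11) gives $E\sum(\zeta_i^2-\lambda)_+\le2kN$.

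Put $\Gamma=Ck^3\Theta$, with a sufficiently large $C$ that does not depend on $C_0$. Then (2.15) and (2.16) yield

$$E\Big\{\sum_i|\zeta_i^2-\lambda|+\sum_i(\zeta_i-\kappa_i)^2+\sum_{i\ne l}|\langle g_i,g_l\rangle|+\|\tau-g\|^2\Big\}\le\Gamma. \tag{2.17}$$

Let $s_i=\pm1$ be the sign of $\kappa_i$. If $\zeta_i$ has the opposite sign, then $\lambda\le|\zeta_i^2-\lambda|+(\zeta_i-\kappa_i)^2$. So in every case

$$\sqrt\lambda\,|\zeta_i-s_i\sqrt\lambda|\le3\{|\zeta_i^2-\lambda|+(\zeta_i-\kappa_i)^2\}.$$

It follows that

$$E\sum_i|\zeta_i-s_i\sqrt\lambda|\le3\Gamma/\sqrt\lambda,\qquad E\sum_i|\kappa_i-s_i\sqrt\lambda|\le4\Gamma. \tag{2.18}$$

Let $\mathcal G$ be the event $\sum_{i\ne l}|\langle a_i,a_l\rangle|\le1/2$. It is determined by $b$. It occurs whenever all $|\kappa_i|\ge\sqrt\lambda/2$ and $\sum_{i\ne l}|\langle g_i,g_l\rangle|\le\lambda/8$. Since $\Gamma\le CN^4\log\lambda$, Markov's inequality gives, for large $C_0$,

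$$\Pr(\mathcal G^c)\le16\Gamma/\sqrt\lambda\le1/\log\lambda. \tag{2.19}$$

**Step 6. Improving both sides of (2.9).** By (2.17) and (2.18),

$$E\Big\|\tau-\sqrt\lambda\sum_is_ia_i\Big\|\le5\Gamma.$$

Thus each integer coordinate of $\tau$ is within mean distance $5\Gamma+1$ of an integer determined by $(j,s_1,\dots,s_k)$. An integer random variable with mean absolute value at most $n\ge1$ has entropy at most $\log(Cn)$. The signs have entropy at most $k\log2$. Consequently

$$H(\tau|j)\le Ck\log\Gamma. \tag{2.20}$$

For the left side of (2.9), put $y=(r+\eta)/\sqrt2$ and $y'=(r-\eta)/\sqrt2$. Rotation invariance and the chain rule give

$$D(r|b)=R+D(y'|y,b).$$

Since $y'=\sqrt2\,r-y$, we have $\langle y',a_i\rangle=\sqrt2(\zeta_i-s_i\sqrt\lambda)+h_i$, where $h_i$ is a function of $(y,b)$. Apply (2.5) to

$$F=-1_{\mathcal G}\,\frac{\sqrt\lambda}{\Gamma}\sum_i|\langle y',a_i\rangle-h_i|.$$

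By (2.18), $EF\ge-5$. On $\mathcal G$ the Gram matrix of the $a_i$ has eigenvalues at least $1/2$. The joint density of the $\langle\cdot,a_i\rangle$ under $\gamma$ is then at most one, so $\int e^Fd\gamma\le(2\Gamma/\sqrt\lambda)^k$. With (2.19) this gives

$$D(r|b)\ge R+\tfrac k2\log\lambda-Ck\log\Gamma. \tag{2.21}$$

Insert (2.20) and (2.21) in (2.9). The terms in $\log\lambda$ cancel, leaving

$$R+d+k\log(1/\omega)\le L+Ck\log(N+R+d).$$

For $x\ge0$ we have $Ck\log(N+x)\le x+Ck\log(N+Ck)$. Taking $x=R+d$ proves (2.7), and hence (2.1).

Finally let $\lambda=2\log P-\log\log P+x$ with $x\ge0$. Then $x/2\le\log(1/\omega)\le x+1$. The probability in (2.1) is therefore at most $\min\{1,e^{-x/2}[k(3+x)]^C\}$. Integration over $x$ gives (2.2). $\square$

**Corollary.** There are absolute constants $c,C_1>0$ with the following property. Let $\lambda\ge1$ and $\omega\le c$. Put $\lambda_k=\lambda$ for $k\le\omega^{-c}$, and $\lambda_k=\lambda+C_1\log k$ for larger $k$. Then, for every design,

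$$\Pr\{G(J)\ge|J|\lambda_{|J|}\text{ for some }J\ne\emptyset\}\le P\Pr(\chi_1^2\ge\lambda)+\omega^{3/2}. \tag{2.22}$$

*Proof.* Single variables give the first term. Let $C$ be the constant in (2.1) and take $C_1=3C$. Choose $c$ so small that $cC\le0.1$ and $x(2+\log(1/x))^C\le x^{0.9}$ for $x\le c$. With $\lambda_k$ in place of $\lambda$, the right side of (2.1) is then at most $\omega^{0.8k}$. The sum over $k\ge2$ is at most $\omega^{3/2}$ if $c$ is small enough. $\square$

## § 3. Consistency When $P$ Increases

Let $p$ and $K>p$ be fixed. Let $\hat I$ minimize (1.2) over the sets with $|J|\le K$; a fixed bound of this kind is also used in [5]. Assume that $P>p$ and $1\le\lambda=O(\log T)$. Our identifiability condition is

$$\Delta_T/\lambda\to\infty,\qquad\Delta_T=\sigma^{-2}\min_{|J|\le K,\ J\not\supseteq I_p}\|X\alpha-\Pi_JX\alpha\|^2, \tag{3.1}$$

with $\Delta_T=\infty$ if $p=0$. For BIC with fixed $P$, it follows from conditions (2.3) and (2.4) of [2]. It allows arbitrary collinearity among the irrelevant variables.

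**Theorem 2.** Suppose that (3.1) holds.

(i) If $\omega\to0$, then

$$\Pr(\hat I\ne I_p)\le(1+o(1))(P-p)\Pr(\chi_1^2\ge\lambda)\to0. \tag{3.2}$$

(ii) Let $P\le T$ and let the columns be nonzero and orthogonal. If $\omega\to0$, the bound (3.2) is attained. If $\omega\not\to0$, then $\Pr(\hat I\ne I_p)\not\to0$.

*Proof.* Take $\sigma=1$. Let $\mathcal E_T$ be the event $|S(I_p)/T-1|\le(\log T)^{-2}$. Chi-square tail bounds give $\Pr(\mathcal E_T^c)=O(e^{-\sqrt T})$. On $\mathcal E_T$, for $J\supsetneq I_p$ with $|J|\le K$, the inequality $\mathrm{IC}(J)\le\mathrm{IC}(I_p)$ reads

$$S(I_p)-S(J)\ge S(I_p)\big(1-e^{-(|J|-p)\lambda/T}\big)=(|J|-p)(\lambda+o(1)), \tag{3.3}$$

with a uniform $o(1)$. The left side is the gain of $J\setminus I_p$ for the design with columns $x_j-\Pi_{I_p}x_j$, $j\notin I_p$.

Suppose that $\omega\to0$. Then $\lambda\to\infty$, and $\log P\le\lambda$ for large $T$. By the corollary, the probability that (3.3) holds for some such $J$ satisfies the bound (3.2).

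Now put $M=\max_{|J|\le2K}\|\Pi_J\varepsilon\|^2$. For a suitable constant $C_K$,

$$\Pr(M>C_K\lambda)\le(P+1)^{2K}2^Ke^{-C_K\lambda/4}\le e^{-\lambda}=o(\omega). \tag{3.4}$$

Let $J\not\supseteq I_p$ and $|J|\le K$. The vector $v=X\alpha-\Pi_JX\alpha$ lies in the span of the columns in $J\cup I_p$. Hence

$$S(J)-S(I_p)\ge\|v\|^2-2\|v\|\sqrt M-M\ge\Delta_T/2-3M. \tag{3.5}$$

On $\mathcal E_T$, the inequality $\mathrm{IC}(J)\le\mathrm{IC}(I_p)$ would require $S(J)-S(I_p)=O(\lambda)$. By (3.1) this is impossible for large $T$ when $M=O(\lambda)$. This proves (i).

For orthogonal columns, the gains of the $P-p$ irrelevant variables are independent $\chi_1^2$ variables. By (3.3),

$$\Pr(\hat I\ne I_p)\ge1-\{1-\Pr(\chi_1^2>\lambda+o(1))\}^{P-p}-O(e^{-\sqrt T}).$$

Since $(P-p)\Pr(\chi_1^2>\lambda)$ is of exact order $\omega$, (ii) follows. $\square$

For BIC we have $\omega=P/\sqrt{T\log T}$. So, in this setting, BIC is consistent for all designs if and only if

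$$P=o(\sqrt{T\log T}).$$

For necessity when $P>T$, use $T$ orthogonal columns and repeat an irrelevant one. Theorem 2 also shows that the penalty $2\log P$ needs no correction, provided that $P\to\infty$ at most polynomially in $T$.

For strong consistency, let $I_p$ and its coefficients be fixed, and let the data be the first $T$ terms of sequences $x_j(t)$, $\varepsilon(t)$. Let $P(T)$ and $\lambda(T)$ be nondecreasing. Suppose there is a constant $c_0$ such that, for large $T$ and $T\le T'\le T+T/\lambda(T)$,

$$P(T')\le c_0P(T),\qquad\lambda(T')\le\lambda(T)+c_0,\qquad\sum_{t\le T'}v(t)^2\le\Big(1+\frac{c_0}{\lambda(T)}\Big)\sum_{t\le T}v(t)^2. \tag{3.6}$$

Here $v$ is any linear combination of at most $2K$ of the first $P(T')$ variables. This restricts how fast information accumulates. It does not bound the eigenvalues of the design.

**Theorem 3.** Suppose that (3.1) and (3.6) hold, and that

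$$\sum_TT^{-1}P(T)\sqrt{\lambda(T)}\,e^{-\lambda(T)/2}<\infty. \tag{3.7}$$

Then, almost surely, $\hat I=I_p$ for all large $T$.

*Proof.* Take $\sigma=1$. Starting from a large $T_1$, put $T_{n+1}=\lfloor T_n+T_n/\lambda(T_n)\rfloor$. By (3.6) and (3.7), $\sum_n\omega(T_n)<\infty$.

Fix $n$, and write $\lambda=\lambda(T_n)$ and $T'=T_{n+1}$. Let $\Pi_J'$ be the projections at time $T'$. For $T_n\le T\le T'$, let $\varepsilon^T\in\mathbb R^{T'}$ be the error vector with its entries after $T$ replaced by zero. The formula $\|\Pi_J\varepsilon\|^2=\sup_v(2\langle\varepsilon,v\rangle-\|v\|^2)$, where $v$ ranges over the span of the columns in $J$, shows with (3.6) that at time $T$

$$\|\Pi_J'\varepsilon^T\|^2\le\|\Pi_J\varepsilon\|^2\le(1+c_0/\lambda)\|\Pi_J'\varepsilon^T\|^2,\qquad|J|\le2K. \tag{3.8}$$

Let $\mathcal C$ be the symmetric convex set of all $e\in\mathbb R^{T'}$ such that, for $J\subseteq\{1,\dots,P(T')\}$,

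$$\|\Pi_J'e\|^2\le C_K\lambda\qquad(|J|\le2K),$$

$$\|(\Pi_J'-\Pi_{I_p}')e\|^2\le(|J|-p)(\lambda-c_0C_K-1)\qquad(J\supsetneq I_p,\ |J|\le K).$$

With $C_K$ large enough, the corollary and the calculation (3.4) give $\Pr(\varepsilon^{T'}\notin\mathcal C)=O(\omega(T_n))$. The $\varepsilon^T$ are partial sums of independent symmetric vectors. By Lévy's inequality, the probability that any of them lies outside $\mathcal C$ is at most twice this probability.

By the Borel–Cantelli lemma, almost surely $\varepsilon^T\in\mathcal C$ and $\mathcal E_T$ holds for all large $T$. Then (3.8) gives $M\le2C_K\lambda$, and $S(I_p)-S(J)\le(|J|-p)(\lambda-1)$ for every $J\supsetneq I_p$ with $|J|\le K$. Now (3.3) and (3.5) exclude every competitor of $I_p$. $\square$

For BIC, (3.7) becomes $\sum P(T)(\log T)^{1/2}T^{-3/2}<\infty$. For one constant regressor it is the classical upper-function test [7], which is also necessary. So (3.7) cannot be weakened in general.

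## § 4. Further Discussion

Theorem 1 does not need a true model. For any mean $\mu=EY$ we have $\|\Pi_JY-\Pi_J\mu\|^2=\sigma^2G(J)$ with $z=\varepsilon/\sigma$. When $\sigma$ is known, (2.22) therefore gives simultaneous confidence ellipsoids for all subset regressions, with radii that do not depend on the design.

The corollary covers subsets of every size, but it adds $C_1\log k$ to the penalty when $k>\omega^{-c}$. For weakly correlated designs an elementary argument removes this term. Suppose that the columns have unit length and

$$P^{-2}\sum_{i\ne j}\langle x_i,x_j\rangle^2\le P^{-\delta}$$

for a fixed $\delta>0$, and let $\omega\to0$.

If $\omega\le\lambda^{-3}$, the terms of (1.5) with $k\ge2$ sum to $o(\omega)$. Otherwise $P\ge e^{\lambda/2}\lambda^{-5/2}$, and we divide the sets into three classes.

1. Sets with $k>\lambda$ contribute $o(\omega)$, by (1.5).
2. Sets with $k\le\lambda$ that contain a pair with $|\langle x_i,x_j\rangle|>\lambda^{-3}$ form a fraction at most $\lambda^8P^{-\delta}$ of the sets of their size. They contribute at most $\lambda^8P^{-\delta}e^{5\omega\lambda}=o(\omega)$.
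3. Every other set has a Gram matrix with eigenvalues at least $1-\lambda^{-2}$. For such a set, $G(J)\ge\lambda|J|$ forces some single gain to be at least $\lambda-1/\lambda$.

Thus, for these designs, the probability that $G(J)\ge\lambda|J|$ for some nonempty $J$ is at most $(1+o(1))P\Pr(\chi_1^2\ge\lambda)$.

We have not proved this last bound for arbitrary designs and unrestricted subset size. The obstacle is the power of $k$ lost in Steps 3 to 5. We have also not computed the constants, and the proof uses normality of the errors throughout.
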